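# Minimum-Fuel Truck Routing with $N$ Deadlines: A Deterministic $\tilde O(m\sqrt N)$ Approximation Scheme and Lower Bounds under Time-Dependent Traffic

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a truck that must cross a network of $m$ arcs on as little fuel as possible, when $N$ of the arcs carry hard deadlines. Travel times may depend on the time of day, provided that they are first-in-first-out and Lipschitz. The model covers multi-task path and speed planning, as well as the shortest path problem with time windows. To our knowledge, the fastest approximation scheme for it has been cost rounding, which takes $\tilde O(mn)$ time on $n$ nodes.

We give a deterministic algorithm that uses at most $1+\epsilon$ times the optimal fuel, misses no deadline by more than $\eta$, and takes $m\sqrt N\cdot\mathrm{poly}(1/\epsilon,\log(mU\Lambda/\eta))$ operations. Here $U$ bounds the duration of an optimal route, and $\Lambda$ bounds the factor by which that route amplifies a delay. With integer times, every deadline is met exactly. In particular, the shortest path problem with time windows, nonnegative costs and integer times has an $\tilde O(m\sqrt n)$-time FPTAS.

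We then show that, under time-dependent traffic, deterministic algorithms cannot do substantially better, even for a constant approximation ratio. They need $\Omega(m\sqrt N)$ travel-time evaluations unconditionally. For explicit piecewise-linear travel times they need $(m\sqrt N)^{1-o(1)}$ time, unless the Nondeterministic Strong Exponential Time Hypothesis fails.

**KEYWORDS:** Energy-efficient transportation, time windows, time-dependent traffic, approximation schemes, fine-grained complexity

## 1 INTRODUCTION

A long-haul truck saves fuel by choosing its path and its speeds, and deadlines limit both choices. Liu, Zeng, and Chen [1] formulate this trade-off for $K$ tasks served in a fixed order, a problem they call TREK. They give a fully polynomial-time approximation scheme (FPTAS) that runs in roughly $O(mK^3n^3/\epsilon^2)$ time. It did not finish within twelve hours on a network of 6,187 nodes, so they use a price-driven heuristic on large instances. This leaves open how much computation a worst-case guarantee really requires.

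Two features simplify TREK. Its time windows lie only at prescribed stops, and its traffic is static. A real truck also meets windows on roads and facilities that it may or may not use, such as bridges, ferries, and delivery zones. Its travel times change during the day. We allow both, and we determine how the deterministic cost of approximation grows with the number of deadlines.

**Table 1: Comparison of our work and existing approximation schemes.** The notation $\tilde O$ hides factors polynomial in $1/\epsilon$ and in logarithms of the numerical parameters.

| | Deadlines | Varying traffic | Lateness | Running time |
|---|---|---|---|---|
| Cost rounding [3, 4] | any number$^\star$ | ✓$^\star$ | none | $\tilde O(mn)$ |
| TREK [1] | $K$ ordered stops | ✗ | none | $O(mK^3n^3/\epsilon^2)$ |
| Bicriteria [5] | one | ✗ | factor $1+\epsilon$ | $\tilde O(\min\{n^2,mn^{3/5}\})$ |
| Bicriteria [6] | one | ✗ | factor $1+\epsilon$ | $\tilde O(m)$ |
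| Our work | $N$, anywhere | ✓ (Lipschitz) | $\eta$; none for integer times | $\tilde O(m\sqrt N)$ |

$\star$: stated for one deadline and static traffic, but the dynamic program only needs that arriving earlier never hurts.

**Existing studies.** Tab. 1 lists the closest results.

*Restricted Shortest Path (RSP).* RSP has one deadline and fixed travel times. Hassin [3] and Lorenz and Raz [4] give FPTASes, and Deng et al. [2] add speed planning. Ashvinkumar, Bernstein, and Karczmarz [5] break the $mn$ barrier on directed graphs by relaxing the deadline. Ashvinkumar [6] reaches deterministic near-linear time under the same relaxation. He lets each arc consume a random number of budget units with the correct mean, and recovers a path by conditional expectations. Our Algorithm 1 rests on the same two ideas, adapted to nonlinear arrival functions. Interpolation in a budget variable also appears in optimal control [9].

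*Shortest Path Problem with Time Windows (SPPTW).* SPPTW [7] has a window at every node, and is a standard subproblem in vehicle routing. We know of no approximation scheme for it that is faster than cost rounding. The methods of [5, 6] treat time as an additive resource whose total may be slightly exceeded, and do not handle intermediate deadlines.

*Hardness of deterministic approximation.* Abboud and Backurs [14] study barriers specific to deterministic approximation. Our conditional bound uses the low-degree polynomials of Williams [11], in the manner of distributed PCPs [13]. Chen and Tell [12] use Williams's protocol to limit derandomization under a similar hypothesis. We also use the parametric shortest paths of [15, 16, 17], which Foschini, Hershberger, and Suri [8] first connected to time-dependent routing.

**Contributions.**

▷ We give a deterministic $\tilde O(m\sqrt N)$ scheme for first-in-first-out Lipschitz traffic (Thm. 2.1). Its lateness is at most $\eta$, at a cost polylogarithmic in $1/\eta$, and is zero for integer times. The main new ingredient is a counting argument that confines the work caused by one deadline to about $m/\sqrt N$ nodes.

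▷ We obtain an $\tilde O(m\sqrt n)$ FPTAS for SPPTW with nonnegative costs and integer times.

▷ We prove that deterministic constant-factor approximation needs $\Omega(m\sqrt N)$ evaluations of travel times (Thm. 2.2).

▷ We prove the same exponent for explicit piecewise-linear travel times under the Nondeterministic Strong Exponential Time Hypothesis (Thm. 2.3). For $N$ close to $m$, the exponent is $3/2$.

Both lower bounds use time-dependent travel times, and neither applies to randomized algorithms. We report no experiments.

## 2 MODEL AND PROBLEM FORMULATION

### 2.1 System Model

The network is a directed multigraph $G=(V,E)$ with $m$ arcs, no isolated nodes, a source $s$, and a destination $d$. Each arc $e$ has three attributes.

1. A *fuel consumption* $c_e\ge0$.
2. An *arrival function* $F_e:[0,\infty)\to[0,\infty)$. A truck entering $e$ at time $t$ leaves it at time $F_e(t)\ge t$. The function is nondecreasing (first-in-first-out, FIFO) and $\lambda_e$-Lipschitz for a given $\lambda_e\ge1$.
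3. A *deadline* $D_e\in\mathbb R\cup\{\infty\}$, the latest time at which $e$ may be entered.

Let $N\ge1$ be the number of finite deadlines. For the upper bound we count arithmetic operations and evaluations of $F_e$ at unit cost, as [1] does for fuel functions.

### 2.2 Problem Formulation

A *route* is a walk $e_1,\dots,e_\ell$ from $s$ to $d$, with times $t_0=0$ and $t_i=F_{e_i}(t_{i-1})$. It is *at most $\eta$ late* if $t_{i-1}\le D_{e_i}+\eta$ for all $i$, and *feasible* if this holds with $\eta=0$. Our problem, Deadline-constrained Routing In time-Varying traffic for Energy efficiency (DRIVE), asks for a feasible route of minimum fuel $\mathrm{OPT}$.

We consider feasible instances. By FIFO, removing a cycle delays nothing, so some optimal route is simple. We are given numbers $U\ge1$ and $\Lambda\ge3$ such that some optimal simple route $P^*$ arrives by time $U$ and has $\prod_{e\in P^*}\lambda_e\le\Lambda$. For static travel times, $\Lambda=3$ suffices.

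DRIVE contains the following problems.

- *SPPTW.* Replace a node with window $[a,b]$ by an arc with no fuel, deadline $b$, and $F(t)=\max\{t,a\}$. Then $N\le n$.
- *Speed planning.* Suppose a road can be driven with any fuel amount in $[c^l,c^u]$, where $c^l>0$ and more fuel never delays arrival. Replace it by $O(1+\epsilon^{-1}\log(c^u/c^l))$ parallel arcs with geometrically spaced fuel amounts. This loses a factor of at most $1+\epsilon$.
- *TREK.* Take one copy of the network per task, and join the copies by window arcs. Then $N=O(K)$, and Thm. 2.1 gives $\tilde O(K^{3/2}m)$ operations with lateness at most $\eta$.

### 2.3 Challenge and Main Results

Cost rounding loses one fuel unit per arc, so it needs about $n$ fuel levels. Averaging adjacent levels avoids this loss, but introduces a tiny error in time. At a deadline, that tiny error can make a usable arc unusable. Repairing it by a pass over the whole network at every deadline would cost $\tilde O(mN)$. We show that the repairs can be local.

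**Theorem 2.1.** *For $\epsilon,\eta\in(0,1]$, a deterministic algorithm for DRIVE returns a route that has fuel at most $(1+\epsilon)\mathrm{OPT}$ and is at most $\eta$ late, using*
$$m\sqrt N\cdot\mathrm{poly}\big(1/\epsilon,\ \log(mU\Lambda/\eta)\big)$$
*operations. If all finite deadlines are integers and every $F_e$ maps integers to integers, then $\eta=1/2$ yields a feasible route.*

Call an algorithm a *$\gamma$-approximation* if it always returns a route that has fuel at most $\gamma\cdot\mathrm{OPT}$ and is at most $1$ late.

**Theorem 2.2.** *Fix $\gamma\ge1$. For all sufficiently large $N$ and all $m\ge N$, every deterministic $\gamma$-approximation that accesses arrival functions only by evaluation makes $\Omega_\gamma(m\sqrt N)$ evaluations on some instance with at most $m$ arcs and $N$ deadlines. The instance is acyclic, with $\Lambda=3$ and $U=\mathrm{poly}(m)$.*

The Nondeterministic Strong Exponential Time Hypothesis (NSETH) [10] states the following. For every $\delta>0$ there is a $k$ such that unsatisfiability of $k$-CNF formulas on $\nu$ variables has no nondeterministic $O(2^{(1-\delta)\nu})$-time algorithm.

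**Theorem 2.3.** *Assume NSETH, and fix $\gamma\ge1$, $\beta\in(0,1]$, and $\delta>0$. No deterministic $\gamma$-approximation runs in time $O(m^{1+\beta/2-\delta})$ on a word RAM on all instances with $N\le m^\beta$. This holds even for acyclic instances in which every $F_e$ is given explicitly by at most three linear pieces, $\Lambda=3$, $\log U=\mathrm{polylog}(m)$, and all numbers have $m^{o(1)}$ bits.*

All proofs are in the Appendix.

## 3 AN APPROXIMATION SCHEME FOR DRIVE

### 3.1 Preprocessing and Terminology

Splitting nodes with zero-fuel identity arcs makes every out-degree at most two. From now on, $n=O(m)$ is the resulting number of nodes. Set $J=\lceil100/\epsilon\rceil$ and $\alpha=1/J$. Rescale time so that $\eta$ equals $4nJ\Lambda^{2J}$ units, and round the rescaled $U$ up to an integer. Put
$$r=\frac1{12n},\qquad L=\lceil\ln(24n(U+2))\rceil,\qquad Q=\lceil\sqrt N+\ln\Lambda\rceil,\qquad \mu=\lceil n/Q\rceil .$$

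For a guess $C>0$ of the optimal fuel, give each arc the *weight*
$$w_e=c_e+\frac{\alpha C}{n}+\frac{\ln\lambda_e}{\kappa},\qquad\text{where }\kappa=\frac{\ln\Lambda}{\alpha C}.$$
Then $w(P^*)\le\mathrm{OPT}+2\alpha C$, and $\ln\lambda_e\le\kappa w_e$ for every arc.

*Labels.* A label vector $X$ assigns each node a nonnegative integer time or $\infty$. Vectors are stored sparsely. *Writing* a label replaces the current entry by the minimum of the two.

*Relaxed plans.* A relaxed plan is a walk $e_1,\dots,e_\ell$ with times $\theta_0,\dots,\theta_\ell\ge0$ such that
$$\theta_{i-1}\le D_{e_i}\quad\text{and}\quad\theta_i\ge F_{e_i}(\theta_{i-1})-2\qquad\text{for all }i.$$
A label $\theta$ at $v$ is *$w$-derivable from $X$* if a relaxed plan of weight at most $w$ starts at some node $u$ no earlier than $X(u)$, and ends at $v$ at time $\theta$. Raising the last time of a plan preserves its constraints. Hence plans can be concatenated, and their weights add.

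*Tracks.* A track is a simple path $v_0,\dots,v_\ell$ with times $t_0\ge0$ and $t_i=F_{e_i}(t_{i-1})$ that meet all its deadlines. We write $W_i$ for the weight of its first $i$ arcs. A vector $X$ *covers* position $i$ if $X(v_i)\le t_i$.

*Zones.* A zone $(V',q,h)$ consists of a node set $V'$ and integers $0\le q\le h\le U$. A procedure run in this zone uses only arcs inside $V'$ with $D_e\ge q$, and discards labels above $h$. A track *lies in the zone* if its nodes are in $V'$ and its times are in $[q,h+1)$. An arc $e=(u,v)$ of the zone is *open* for $X$ if $D_e\ge h$ or $X(u)\le D_e$. Otherwise it is *closed*.

### 3.2 Dynamic Programming on Open Arcs

Algorithm 1 spends a weight budget $w$ on the open arcs. Let $\Delta=\alpha^2w/L$. Let $Z_e$ be the random variable with mean $w_e/\Delta$ that takes only the values $\lfloor w_e/\Delta\rfloor$ and $\lceil w_e/\Delta\rceil$. The algorithm is deterministic, since it uses $Z_e$ only inside expectations. We write $\lceil\cdot\rceil_r$ for rounding up to a multiple of $r$.

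> **Algorithm 1** BLEND$(X,w)$, in a zone $(V',q,h)$
>
> 1. Set $T=h+2$, $X'=X$, and $A_j\equiv T$ for all $j<0$.
> 2. For $j=0,1,\dots,j^*$, where $j^*=LJ(J+3)$:
>    - Set $A_j(v)=\min\{T,X(v),A_{j-1}(v)\}$ for all $v$.
>    - Offer every open arc $e=(u,v)$ with $w_e\ge\Delta$ and $A_{j-1}(u)<T$.
>    - While an unsettled node has $A_j<T$, settle one of least value, and offer its outgoing open arcs with $w_e<\Delta$.
> 3. Return $X'$.
>
> To *offer* $e=(u,v)$, compute $a=\lceil F_e(\mathbb E\,A_{j-Z_e}(u))\rceil_r$. If $a<T$, set $A_j(v)=\min\{A_j(v),a\}$, and write the label $\max\{0,\min\{h,\lfloor a-\tfrac12\rfloor\}\}$ to $X'(v)$.

**Lemma 3.1.** *Let $0<w\le1/\kappa$.*

(i) *Every label written by BLEND is $(1+8\alpha)w$-derivable from $X$, even if the run is stopped early.*

(ii) *Suppose a track lies in the zone, has weight at most $w$, and uses only arcs open for $X$. If $X$ covers its first position, then $X'$ covers its last position.*

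(iii) *If $X'$ has $z$ finite labels, the run takes $O(J^2L(z+1)\log n)$ operations.*

### 3.3 Chaining Short Steps

Algorithm 2 builds long paths from a subroutine STEP that handles short ones. Level $x$ stands for weight $x\rho$.

> **Algorithm 2** CHAIN$(X,\rho,H,\mathrm{STEP})$, in a zone
>
> 1. Set $Y_0=X$. Set $Y_x\equiv\infty$ for $x=-1$ and for $1\le x\le H$.
> 2. For $x=0,1,\dots,H$:
>    - Write $Y_{x-1}$ to $Y_x$.
>    - For $j=1,\dots,\min\{J,H-x\}$, write the output of $\mathrm{STEP}(x,j)$ to $Y_{x+j}$.
>    - For each arc $e=(u,v)$ with $Y_x(u)$ finite and at most $D_e$, write $\lfloor F_e(Y_x(u))\rfloor$ to $v$ at level $x+\lceil w_e/\rho\rceil$, if that level is at most $H$.

For the analysis, fix a track that lies in the zone and whose first position is covered by $X$. Let $i(x)$ be the last position covered by $Y_x$, with $i(-1)=-1$.

We divide the run into *stages*, the first starting at level $0$. Consider a stage starting at level $x\le H-J$, with $i=i(x)<\ell$. Let $b$ be the last position with $W_b-W_i\le J\rho$, and let $j=\max\{1,\lceil(W_b-W_i)/\rho\rceil\}$.

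- If $i(x+j)<b$, the stage is *interrupted*, and its *goal* is position $i(x+j)+1$.
- Otherwise its goal is position $\min\{b+1,\ell\}$.

The next stage starts at the first level $x'$ at which $i(x')$ is at least the goal. Two facts follow directly. Every stage starts at a level $x$ with $i(x)>i(x-1)$. After an interrupted stage, $x'>x+j$.

**Lemma 3.2.**

(i) *Let $\zeta\ge1$. If all labels from $\mathrm{STEP}(x,j)$ are $\zeta j\rho$-derivable from $Y_x$, then every label written at level $x$ is $\zeta x\rho$-derivable from $X$.*

(ii) *Suppose at most $I$ stages are interrupted, and*
$$x^*:=(1+2\alpha)W_\ell/\rho+(J+1)(I+1)\le H.$$
*Then the last position of the track is covered at some level at most $x^*$.*

### 3.4 A Local Procedure

A closed arc interrupts a track at most once, because the interruption opens it. So if $k$ arcs open during a run, about $k$ calls to BLEND suffice, up to factors of $J$. Algorithm 3 finds $k$ by doubling.

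> **Algorithm 3** LOCAL$(X,w)$, in a zone
>
> 1. For $k=1,2,4,\dots$:
>    - Run CHAIN from $X$ with $\rho=w/(J^2k)$, $H=(J^2+6J)k$, and $\mathrm{STEP}(x,j)=\mathrm{BLEND}(Y_x,j\rho)$.
>    - Stop if at most $k$ arcs are closed for $X$ and open for $Y_H$.
> 2. If at any moment $2\mu$ distinct nodes have had a finite label, counting $X$ and labels inside BLEND, stop at once and report *overflow*.
> 3. In either case, return the minimum of $X$ and all labels written.

An arc is *opened* by the call if it is closed for $X$ and open for the output.

**Lemma 3.3.** *Let $0<w\le1/\kappa$.*

(i) *Every output label is $(1+17\alpha)w$-derivable from $X$.*

(ii) *Suppose there is no overflow. If a track lies in the zone, has weight at most $w$, and has its first position covered by $X$, then the output covers its last position.*

(iii) *If $k^*$ arcs are opened, the call takes $O((k^*+1)\mu J^5L\log n)$ operations.*

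### 3.5 Proposed Scheme

For a guess $C$, the scheme runs CHAIN in the zone $(V,0,U)$, from the vector that is $0$ at $s$ and $\infty$ elsewhere. It uses
$$\rho=\frac{C}{J^2Q},\qquad H=(J+2)^2Q+(J+1)(Q+1),$$
and takes Algorithm 4 as STEP. All budgets passed to LOCAL are at most $J\rho=\alpha C/Q\le1/\kappa$, as required. The run *succeeds* if $d$ receives a label. It then returns the walk behind the label of $d$ at the lowest such level.

> **Algorithm 4** SWEEP$(x,j)$
>
> 1. Set $q_0=0$. Let $q_{a+1}$ be the least integer in $(q_a,U]$ such that at least $\mu$ nodes have $Y_{x-1}\in(q_a,q_{a+1}]$. If there is none, set $q_{a+1}=U+1$.
> 2. For each $a$ with $q_a\le U$:
>    - Let $V_a=\{v:Y_{x-1}(v)>q_a\}$.
>    - For $q_a\le h<q_{a+2}$, let $\mathrm{Run}(h)$ be LOCAL in the zone $(V_a,q_a,h)$, with budget $j\rho$, from the labels of $Y_x$ in that zone.
>    - By bisection, find $h_a\in[q_a-1,q_{a+2}-1]$ with two properties. First, $h_a=q_a-1$ or $\mathrm{Run}(h_a)$ does not overflow. Second, $h_a+1=q_{a+2}$ or $\mathrm{Run}(h_a+1)$ overflows.
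> 3. Return the minimum of the outputs of all runs, including those that overflowed.

Bisection needs no monotonicity here. It keeps one endpoint of each kind until they are adjacent.

The key quantity is the number of nodes that the algorithm can already reach by the truck's current time. It never decreases, since both the time and the available fuel grow along $P^*$. If a local run fails to follow $P^*$, this number grows by $\mu$. Charging errors to progress in a node ordering resembles the topological-order argument of [5]. Here the ordering comes from the labels and changes during the run.

**Lemma 3.4.** *For the track $P^*$, at most $Q$ stages are interrupted.*

**Lemma 3.5.** *For one guess $C$, the scheme takes $(nQ+N\mu)\cdot\mathrm{poly}(J,L)$ operations.*

The two terms balance at $Q\approx\sqrt N$. A binary search over $C$ then gives Thm. 2.1 (Appendix 6.6).

## 4 LOWER BOUNDS FOR DRIVE

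The notation of this section is independent of Sec. 3.

### 4.1 A Network with Lanes

Fix $g\ge2$, and *lane times* $0\le p_1<\dots<p_R$ whose consecutive differences are at least $g$. Let $\Pi=p_R+g$. The network has junctions $u_0,\dots,u_S$, and *block* $i$ joins $u_i$ to $u_{i+1}$. A truck is *in lane $j$* at $u_i$ if it is there at time $i\Pi+p_j$.

Each block contains one or two *tests*. A test is an acyclic network with no fuel and no deadlines, leading from $u_i$ to an exit node. It comes with a threshold $y_{ij}\le g-2$ for each lane $j$. Let $\tau_{ij}$ be the least time needed to cross the test from lane $j$. Lane $j$ *passes* the test if $\tau_{ij}\le y_{ij}$, and *fails* it if $\tau_{ij}>y_{ij}+1$.

For every lane $j$ we add the following arcs.

| Arc | Endpoints | Fuel | Deadline | Arrival function |
|---|---|---|---|---|
| entry | $s\to u_0$ | $R-j$ | none | $\max\{t,p_j\}$ |
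| bypass | $u_i\to u_{i+1}$ | $1$ | $i\Pi+p_j$ | $\max\{t,(i+1)\Pi+p_j\}$ |
| gate | test exit $\to u_{i+1}$ | $0$ | $i\Pi+p_j+y_{ij}$ | $\max\{t,(i+1)\Pi+p_j\}$ |
| exit | $u_S\to d$ | $j$ | $S\Pi+p_j$ | $t$ |

The instance is always feasible, has $O(RS)$ deadlines, and admits $U=(S+1)\Pi$.

**Lemma 4.1.**

(i) *If some lane passes a test in all but $f$ blocks, then $\mathrm{OPT}\le R+f$.*

(ii) *If every lane fails every test, then every route that is at most $1$ late has fuel at least $R+S$.*

### 4.2 Evaluating Arrival Functions

Take $R$ and $S$ of order $\sqrt N$, and let each test be a path of about $m/S$ arcs. An adversary can force a deterministic algorithm to inspect a whole test before it learns that a lane fails. A constant fraction of the $RS$ lane–block pairs must be inspected. This gives Thm. 2.2 (Appendix 6.8).

### 4.3 Explicit Arrival Functions

For Thm. 2.3, each lane represents a partial truth assignment, and a test checks a claimed count of satisfying assignments. The tests must read the assignment from the clock using few arcs. The following result makes this possible.

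**Lemma 4.2** (Gajjar and Radhakrishnan [17, Thm. 1 and Lem. 14], building on [15, 16]). *For every integer $q\ge4$ there is an acyclic graph with $O(q^8)$ nodes, a source, and a sink, with the following properties. Its edge lengths are affine functions of a parameter $\xi$, with rational coefficients of $O(\log^3q)$ bits. There are $q^{\lfloor\log_2q\rfloor}$ integers $\xi\in[0,2^{O(\log^2q)}]$ at each of which one source–sink path is shorter than every other by at least $1$. These paths are pairwise distinct.*

Appendix 6.9 combines this graph with a low-degree encoding. A false claim of unsatisfiability then produces a lane that passes a test in most blocks. A fast deterministic approximation would detect that lane, and so would verify unsatisfiability too quickly.

## 5 CONCLUSION

For FIFO Lipschitz traffic, $N$ deadlines placed anywhere in a network can be handled in $\tilde O(m\sqrt N)$ operations. The resulting route has near-optimal fuel and arbitrarily small lateness, and is exactly feasible for integer times. Deterministic algorithms cannot improve the factor $\sqrt N$ polynomially. This is unconditional for evaluation access, and conditional on NSETH for explicit inputs.

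It remains open whether randomization helps, and whether static SPPTW also requires the factor $\sqrt N$. We have not optimized the dependence on $1/\epsilon$.

## REFERENCES

[1] Q. Liu, H. Zeng, and M. Chen. Energy-efficient timely truck transportation for geographically-dispersed tasks. *ACM e-Energy*, 2018.

[2] L. Deng, M. H. Hajiesmaili, M. Chen, and H. Zeng. Energy-efficient timely transportation of long-haul heavy-duty trucks. *ACM e-Energy*, 2016.

[3] R. Hassin. Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, 1992.

[4] D. H. Lorenz and D. Raz. A simple efficient approximation scheme for the restricted shortest path problem. *Operations Research Letters*, 2001.

[5] V. Ashvinkumar, A. Bernstein, and A. Karczmarz. Faster approximation algorithms for restricted shortest paths in directed graphs. *SODA*, 2025.

[6] V. Ashvinkumar. A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337, 2026.

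[7] M. Desrochers and F. Soumis. A generalized permanent labelling algorithm for the shortest path problem with time windows. *INFOR*, 1988.

[8] L. Foschini, J. Hershberger, and S. Suri. On the complexity of time-dependent shortest paths. *Algorithmica*, 2014.

[9] A. Kumar and A. Vladimirsky. An efficient method for multiobjective optimal control and optimal control subject to integral constraints. *Journal of Scientific Computing*, 2010.

[10] M. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, and S. Schneider. Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. *ITCS*, 2016.

[11] R. Williams. Strong ETH breaks with Merlin and Arthur: short non-interactive proofs of batch evaluation. *CCC*, 2016.

[12] L. Chen and R. Tell. Simple and fast derandomization from very hard functions: eliminating randomness at almost no cost. *STOC*, 2021.

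[13] A. Abboud, A. Rubinstein, and R. Williams. Distributed PCP theorems for hardness of approximation in P. *FOCS*, 2017.

[14] A. Abboud and A. Backurs. Towards hardness of approximation for polynomial time problems. *ITCS*, 2017.

[15] P. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

[16] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 2001.

[17] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. *FOCS*, 2019. arXiv:1811.05115.

## 6 APPENDIX

### 6.1 Proof to Lem. 3.1

Put $x_e=w_e/\Delta$. Since $w\le1/\kappa$, we have $\ln\lambda_e\le Lw_e/w=\alpha^2x_e$. Write $Z_e$ as $\lfloor x_e\rfloor$ plus a Bernoulli variable. The bounds $\exp(\alpha)\le1+\alpha+\alpha^2$, $\exp(-\alpha)\le1-\alpha+\alpha^2/2$, and $1+y\le\exp(y)$ give
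$$\lambda_e\,\mathbb E\exp(\alpha Z_e)\le\exp\big(\alpha(1+2\alpha)x_e\big),\tag{1}$$
$$\lambda_e\,\mathbb E\exp\big(\alpha(1-2\alpha)x_e-\alpha Z_e\big)\le\exp(-\alpha^2x_e/2)<1.\tag{2}$$

Since $A_j\le A_{j-1}$ and $F_e(t)\ge t$, an offer made when settling $u$ is at least $A_j(u)$. As in Dijkstra's algorithm, settled entries therefore never change, and every offer uses final entries. An open arc that is not offered in layer $j$ would have $a\ge T$. Hence $A_j(v)$ is at most the value $a$ of every open arc into $v$.

*Part (iii).* Only nodes with a finite label in $X'$ have entries below $T$, and each has at most two outgoing arcs. There are $O(J^2L)$ layers.

*Part (ii).* The case $\ell=0$ is trivial. Let $B_i=ir\prod_{k\le i}\lambda_{e_k}$. We claim that, for all $i$ and all integers $j\le j^*$,
$$A_j(v_i)\le t_i+B_i+T\exp\big(\alpha(1+2\alpha)W_i/\Delta-\alpha j\big).\tag{3}$$
For $j<0$, the last term is at least $T$. For $i=0$ and $j\ge0$, we have $A_j(v_0)\le X(v_0)\le t_0$.

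For the inductive step, average (3) at $v_{i-1}$ over the layers $j-Z_{e_i}$. Then use $F_{e_i}(t_{i-1}+y)\le t_i+\lambda_{e_i}y$ for $y\ge0$, inequality (1), and $\lambda_{e_i}B_{i-1}+r\le B_i$. This shows that the value $a$ of arc $e_i$ in layer $j$ is at most the right side of (3), and proves the claim.

Now take $i=\ell$ and $j=j^*$. We have $B_\ell\le nr\exp(\kappa w)\le1/4$. Also $W_\ell/\Delta\le LJ^2$ and $j^*=(1+3\alpha)LJ^2$, so the last term of (3) is at most $T\exp(-L)\le1/4$. The last arc therefore has $a\le t_\ell+1/2<T$. It is offered, and the label it writes is at most $t_\ell$.

*Part (i).* Consider an offer with value $a_0<T$, made in layer $j_0$. Since $a_0$ and $T$ are multiples of $r$, the time $\theta=a_0+r/2$ is below $T$. We construct a walk backwards from this offer.

At each step we have an offer of an arc $e=(u,v)$ in a layer $j$, and a target time $\theta<T$ at $v$. Let $W$ be the weight of the arcs already chosen after $e$, and let $M=\mathbb E\,A_{j-Z_e}(u)$. The invariant is
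$$\theta\ge F_e(M)+\sigma(W,j),\qquad\text{where }\sigma(W,j)=\frac r2\exp\big(\alpha(1-2\alpha)W/\Delta-\alpha(j_0-j)\big).$$
It holds initially, with $W=0$ and $j=j_0$.

Set $\theta'=M+(\theta-F_e(M))/\lambda_e$. The Lipschitz bound gives $F_e(\theta')\le\theta$, and hence $\theta'\le\theta<T$. By (2),
$$\mathbb E\big[\theta'-A_{j-Z_e}(u)\big]\ge\frac{\sigma(W,j)}{\lambda_e}\ge\mathbb E\,\sigma(W+w_e,\,j-Z_e).$$
So one of the possible values $z$ of $Z_e$ satisfies
$$\theta'\ge A_{j-z}(u)+\sigma(W+w_e,\,j-z).\tag{4}$$
In particular $A_{j-z}(u)<T$, so $j-z\ge0$.

If $\theta'\ge X(u)$, we stop. Otherwise $A_{j-z}(u)<\min\{T,X(u)\}$. This entry is then the value of an earlier offer into $u$, made in a layer $j'\le j-z$. Since $\sigma$ increases with the layer, the invariant holds for that offer with target $\theta'$, and we continue. The process ends because it always moves to an earlier offer.

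Let $W$ now be the total weight of the walk. At the last step, (4) gives $\sigma(W,0)\le T$. Since $\ln(2T/r)\le L$,
$$W\le\frac{\Delta(j^*+LJ)}{1-2\alpha}=\frac{1+4\alpha}{1-2\alpha}\,w\le(1+8\alpha)w .$$

Assign the time $X(u)$ to the first node $u$ of the walk, and the written label to the last node. Assign $\min\{\theta,h\}$ to each intermediate node with target $\theta$. The time at the tail of each arc is at most its target. The time at the head is at least its target minus $2$. So the travel constraints of a relaxed plan hold.

Finally, the time at each tail $u$ is at most $\min\{h,X(u)\}$. Every arc is open, so this time is at most its deadline. ∎

### 6.2 Proof to Lem. 3.2

Part (i) follows by induction on the level and concatenation of plans. An arc relaxation is a one-arc relaxed plan of weight at most $\rho\lceil w_e/\rho\rceil$.

For part (ii), note first that if position $p<\ell$ is covered at level $y$, then position $p+1$ is covered at level $y+\lceil w_{e_{p+1}}/\rho\rceil$, provided that this level is at most $H$. This follows from FIFO.

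Consider a stage starting at level $x$ and position $i$, with goal $i'$. Put $\pi=(W_{i'}-W_i)/\rho$. There are three cases.

- *Not interrupted, and $b<\ell$.* At level $x+j$, either $b$ or a later position is covered. At most one relaxation reaches the goal, so $x'\le x+\pi+2$. Here $\pi>J$, so $x'\le x+(1+2\alpha)\pi$.
- *Not interrupted, and $b=\ell$.* Then $x'\le x+j\le x+\pi+1$, and the track is finished.
- *Interrupted.* One relaxation from position $i(x+j)$ reaches the goal, so $x'\le x+\pi+J+1$.

The values $\pi$ sum to at most $W_\ell/\rho$. By induction over the stages, each bound on $x'$ is at most
$$(1+2\alpha)W_\ell/\rho+(J+1)I+1=x^*-J\le H-J.$$
Thus each relaxation used above takes place, and stages continue until position $\ell$ is covered. ∎

### 6.3 Proof to Lem. 3.3

*Part (i).* Every attempt has $H\rho=(1+6\alpha)w$. By Lem. 3.1(i) and Lem. 3.2(i), every label is derivable with weight at most $(1+8\alpha)(1+6\alpha)w\le(1+17\alpha)w$.

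*Part (ii).* Consider the last attempt, and an interrupted stage starting at level $x$ and position $i$. By Lem. 3.1(ii), some arc between positions $i$ and $b$ is closed for $Y_x$. Let $e$ be the first such arc, and let its tail be at position $p$.

The same lemma shows that $Y_{x+j}$ covers $p$. Hence $Y_{x+j}(v_p)\le t_p\le D_e$. So $e$ is closed for $X$ and open for $Y_H$.

All later stages start beyond $p$, so different interruptions give different arcs. By the stopping rule, at most $k$ stages are interrupted. Since $(1+2\alpha)J^2k+(J+1)(k+1)\le H$, Lem. 3.2(ii) applies.

*Part (iii).* An attempt with parameter $k>1$ starts only after more than $k/2$ arcs have been opened. So the parameters of all attempts sum to $O(k^*+1)$. An attempt makes $O(J^3k)$ calls to BLEND and $O(J^2k\mu)$ relaxations, all on at most $2\mu$ nodes. Apply Lem. 3.1(iii). ∎

### 6.4 Proof to Lem. 3.4

Define $R(x,t)=|\{v:Y_x(v)\le t\}|$. This is nondecreasing in both arguments and lies in $[0,n]$.

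Consider an interrupted stage starting at level $x$ and position $i$. Its goal is $p=i(x+j)+1\le b$. In $\mathrm{SWEEP}(x,j)$, choose $a$ with $q_a\le t_i<q_{a+1}$. The minimality of $q_{a+1}$ gives
$$R(x-1,t_i)<R(x-1,q_a)+\mu.\tag{5}$$

Since $i>i(x-1)$, no position $i'\ge i$ is covered by $Y_{x-1}$. Thus $Y_{x-1}(v_{i'})>t_{i'}\ge q_a$, and all these nodes belong to $V_a$.

Suppose that $t_p<h_a+1$. Then $h_a\ge q_a$, and the part of $P^*$ from $i$ to $p$ lies in the zone $(V_a,q_a,h_a)$. Its weight is at most $j\rho$, and $Y_x$ covers its first position. Since $\mathrm{Run}(h_a)$ did not overflow, Lem. 3.3(ii) shows that $Y_{x+j}$ covers $p$. This contradicts $p>i(x+j)$. Therefore $h_a+1\le t_p\le U$.

We claim that
$$R(x+j,t_p)\ge R(x-1,q_a)+2\mu.\tag{6}$$
If $h_a+1=q_{a+2}$, then $q_{a+2}\le U$, and at least $2\mu$ nodes have $Y_{x-1}\in(q_a,q_{a+2}]$. Otherwise $\mathrm{Run}(h_a+1)$ overflowed, and $2\mu$ nodes of $V_a$ have labels at most $h_a+1$ in $Y_{x+j}$. In both cases, none of these nodes is counted by $R(x-1,q_a)$. This proves (6).

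The next stage, if any, starts at a level $x'$ with $x'-1\ge x+j$, and at a position at least $p$. Consider the quantity $R(x-1,t_{i(x)})$ at the start of each stage. It never decreases. By (5) and (6), every interruption increases it by more than $\mu$, where for a final stage we use $R(x+j,t_p)$ as the new value. So there are at most $n/\mu\le Q$ interruptions. ∎

### 6.5 Proof to Lem. 3.5

There are $HJ=O(J^3Q)$ calls to SWEEP. Each has at most $n/\mu+1$ indices $a$, and makes $O(L)$ calls to LOCAL per index.

To supply the initial labels, process $a$ in decreasing order and insert the nodes of $V_a$ into a search tree keyed by $Y_x$. Each call reads at most its first $2\mu$ entries. Apart from the term $k^*$ in Lem. 3.3(iii), the total cost is therefore $nQ\cdot\mathrm{poly}(J,L)$. This also covers the arc relaxations.

Suppose a call made by $\mathrm{SWEEP}(x,j)$ for index $a$ opens $e=(u,v)$. Then $q_a\le D_e<h<q_{a+2}$, which leaves at most two choices of $a$.

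Moreover, $Y_x(u)>D_e$. Otherwise $u$ would have an initial label at most $D_e$, and $e$ would already be open. After the call, $Y_{x+j}(u)\le D_e$. So $x$ is one of the $J$ levels just before the first level at which the label of $u$ is at most $D_e$.

Hence each of the $N$ arcs with a deadline is opened by $O(J^2L)$ calls in total. These terms contribute $N\mu\cdot\mathrm{poly}(J,L)$.

To recover a walk, store all tables and the origin of every label. Tracing back moves to a strictly lower level at each use of STEP. It therefore enters each BLEND table at most once, and takes no longer than the computation itself. ∎

### 6.6 Proof to Thm. 2.1

*Lateness.* We have $H\rho\le(1+9\alpha)C$. By Lem. 3.3(i) and Lem. 3.2(i), a successful run returns a relaxed plan of weight at most
$$(1+17\alpha)(1+9\alpha)C\le(1+28\alpha)C\le2C.\tag{7}$$
By the definition of the weights, its walk has at most $2nJ$ arcs, and the product of their Lipschitz constants is at most $\Lambda^{2J}$.

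Let $t_i$ be the true times along this walk, and $\theta_i$ the times of the plan. Then $t_0\le\theta_0$, and
$$t_i-\theta_i\le\lambda_{e_i}\max\{0,t_{i-1}-\theta_{i-1}\}+2 .$$
So $t_i-\theta_i\le4nJ\Lambda^{2J}$, which is $\eta$ in the original units. The route is at most $\eta$ late. With integer data, its original times are integers, so lateness at most $1/2$ means feasibility.

*Success.* Suppose $C\ge\mathrm{OPT}$. Then $w(P^*)\le(1+2\alpha)C$. By Lem. 3.4 and Lem. 3.2(ii), the run succeeds at a level $x$ with
$$x\rho\le(1+2\alpha)(\mathrm{OPT}+2\alpha C)+4\alpha C\le\mathrm{OPT}+9\alpha C.\tag{8}$$

*Choosing $C$.* First run the scheme on the zero-fuel arcs alone, with $C=1$. If it succeeds, return its route. It does succeed when $\mathrm{OPT}=0$, so assume from now on that $\mathrm{OPT}>0$.

Sort the numbers $2^ic_e$ with $c_e>0$ and $0\le i\le\lceil\log_2n\rceil$. Considering the most expensive arc of $P^*$ shows that one of them lies in $[\mathrm{OPT},2\,\mathrm{OPT})$. In particular, the largest one succeeds.

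By bisection, find a successful $C$ that is either first in the list or has a failing predecessor. Every failing value is below $\mathrm{OPT}$, so $C<2\,\mathrm{OPT}$.

If $C<\mathrm{OPT}$, then (7) bounds the fuel by $(1+28\alpha)\mathrm{OPT}$. Otherwise (8) bounds it by $(1+17\alpha)(1+18\alpha)\mathrm{OPT}$. Both are at most $(1+\epsilon)\mathrm{OPT}$.

*Running time.* There are $O(\log m)$ runs. We have $nQ+N\mu=O(m(\sqrt N+\ln\Lambda))$ and, in the original units, $L=O(J\log(mU\Lambda/\eta))$. Lem. 3.5 completes the proof. ∎

*Remark on precision.* All table entries are multiples of $r$ that are at most $U+2$. Weights can be rounded up to multiples of $\alpha C/n$, at a further loss of $\alpha C$. In (2) we have $\alpha^2x_e\ge1/n$, which leaves a relative margin of order $1/n$ for rounding in the backward walk. Thus, beyond the lengths of the input numbers, $\mathrm{poly}(J,L)$ bits of precision suffice.

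### 6.7 Proof to Lem. 4.1

For (i), stay in the given lane $j$. Use its gate in each block where it passes a test, and its bypass elsewhere. The entry and exit arcs cost $R$ together.

For (ii), a route that is at most $1$ late enters every bypass or gate of block $i$ before time $(i+1)\Pi$. So it reaches each $u_i$ in some lane $j_i$.

It cannot use a bypass or gate of index below $j_i$, since it would be at least $2$ late. It cannot use a gate of index $j_i$, since that lane fails. Hence in every block it either pays one unit and does not decrease its lane, or strictly increases its lane.

Its exit arc has index at least $j_S$. The total fuel is therefore at least
$$(R-j_0)+\big(S-(j_S-j_0)\big)+j_S=R+S.\qquad∎$$

### 6.8 Proof to Thm. 2.2

Let $S=\lceil4\gamma\rceil R$. Choose $R=\Theta_\gamma(\sqrt N)$ and $B=\Theta(m/S)$, with constants small enough that the network below has at most $m$ arcs and $N$ deadlines. Set $g=8m$, $p_j=jg$, and $y_{ij}=0$.

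Let $\phi$ equal $2$ on $[0,2B]$, vanish outside $(-2m,2B+2m)$, and be linear in between. Each block has one test, which is a path of $B$ arcs. The $k$-th arc in block $i$ has
$$F(t)=t+\sum_{j}b_{ijk}\,\phi(t-i\Pi-p_j),\qquad b_{ijk}\in\{0,1\}.$$
These functions are FIFO and $(1+1/m)$-Lipschitz, so $\Lambda=3$ is valid. The summands have disjoint supports, so an evaluation depends on at most one bit.

We have $\tau_{ij}=2\sum_kb_{ijk}$. Thus lane $j$ passes in block $i$ if all these bits are zero, and fails otherwise.

The adversary answers $0$ for every bit, except that it answers $1$ for the last unrevealed bit of a pair $(i,j)$. Suppose the algorithm stops after fewer than $R^2B$ evaluations. Then fewer than $R^2$ pairs are fully revealed, so some lane has fewer than $R$ fully revealed blocks.

Setting all remaining bits to $0$ gives $\mathrm{OPT}\le2R$. The returned route must then have fuel at most $2\gamma R<R+S$. Setting all remaining bits to $1$ makes every lane fail every test. The same route must then have fuel at least $R+S$.

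This is a contradiction. Hence the algorithm makes at least $R^2B=\Omega_\gamma(m\sqrt N)$ evaluations. ∎

### 6.9 Proof to Thm. 2.3

Suppose such an algorithm exists. We describe a nondeterministic verifier for the unsatisfiability of a $k$-CNF formula on $\nu$ variables. The formula has $\chi$ clauses, where $1\le\chi\le\mathrm{poly}(\nu)$, and we may assume that $\nu$ is large.

Let $x=\beta/(2+\beta)\le1/3$ and $\nu_1=\lfloor x\nu\rfloor$. Split the variables into three parts, of sizes $\nu_1$, $\nu_1$, and $\nu-2\nu_1$. We write $a$ for an assignment to the first part and $b$ for an assignment to the third. Put $R=2^{\nu_1}$ and $B=2^{\nu-2\nu_1}$.

**Step 1: Low-degree encoding.** Let $\omega=\lceil\sqrt\nu\rceil$, $h=2^{\lceil\nu_1/\omega\rceil}$, $\mathcal H=\{0,\dots,h-1\}$, and $\psi=\chi\omega h$. Fix a map from $\mathcal H^\omega$ onto the assignments of the second part, by reading off binary digits.

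Choose $\nu+1$ primes between $4\gamma\psi$ and $8\gamma\psi$. They exist because $\psi=2^{\Theta(\sqrt\nu)}$. For each such prime $p$, put $S=p^\omega$. Then
$$4\gamma R\le S\le2^{\nu_1+o(\nu)}.$$

For each clause $c$, let $z_c$ be the polynomial over $\mathbb F_p$ in $\omega$ variables, of individual degree below $h$, with the following values on $\mathcal H^\omega$. It is $0$ where the second part satisfies $c$, and $1$ elsewhere. Define
$$f_{a,b}(y)=\prod_{c\text{ satisfied by neither }a\text{ nor }b}\big(1-z_c(y)\big),\qquad V(a,y)=\sum_bf_{a,b}(y).$$
In the sum, each term is read as an integer in $[0,p-1]$.

Modulo $p$, the function $V(a,\cdot)$ is a polynomial of total degree at most $\psi$. At $y\in\mathcal H^\omega$, it counts the assignments $b$ that complete a satisfying assignment.

The verifier guesses integers $\hat V(a,y)\in[0,(p-1)B]$ for all $a$ and all $y\in\mathbb F_p^\omega$. It checks that each $\hat V(a,\cdot)$ is, modulo $p$, a polynomial of total degree at most $\psi$ that vanishes on $\mathcal H^\omega$. Interpolating one coordinate at a time does this in $RS\cdot2^{o(\nu)}$ time. All values $z_c(y)$ are computed in the same way.

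**Step 2: Reading an assignment from the parameter.** Let $\Gamma$ be the graph of Lem. 4.2 for $q=2^{\lceil2\sqrt\nu\rceil}$. It has size $2^{O(\sqrt\nu)}$ and at least $2^{4\nu}$ distinguished paths.

Give each edge an independent uniform label in $\mathbb F_2^{\nu_1}$. The *signature* of a path is the sum of its labels. Distinct paths have distinct nonzero incidence vectors, so their signatures are uniform and pairwise independent. By Chebyshev's inequality, a given $a$ is the signature of no distinguished path with probability at most $R/2^{4\nu}$.

A union bound now gives labels and distinct integers $\xi_a\in[0,2^{O(\nu)}]$ with the following property. At $\xi=\xi_a$, the shortest path has signature $a$, and is shorter than every other path by at least $1$.

The verifier guesses $\Gamma$, the labels, and the $\xi_a$. It checks this property by computing the two shortest paths at each $\xi_a$, in $R\cdot2^{o(\nu)}$ time.

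Add to every edge a large constant times the difference between the topological indices of its endpoints. This makes all lengths nonnegative on $\mathcal I=[0,\max_a\xi_a+1]$, and adds the same amount to every source–sink path. Then multiply all lengths by $p$. The margin is now at least $p$. Let $\ell_a$ be the shortest length at $\xi_a$.

**Step 3: Computing $V$ as a distance.** For fixed $b$ and $y$, the value $f_{a,b}(y)$ is computed by a branching program with $2p$ states. The program goes through the clauses and reads the bits of $a$ occurring in each. It remembers the running product, and whether the current clause is satisfied. Its sequence of $\vartheta\le k\chi$ reads does not depend on $b$ or $y$.

For each read, take a copy of $\Gamma$ whose nodes also carry a program state and a parity bit. Traversing an edge adds the relevant coordinate of its label to the parity. At the sink, a zero-length edge applies the program's transition with the parity as the bit read. It leads to the source of the next copy, with parity zero. After the last read, a state with output $v$ is joined to a common exit by an edge of length $v$.

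At $\xi=\xi_a$, following the shortest path in every copy reads the bits of $a$, and has length $\vartheta\ell_a+f_{a,b}(y)$. Any deviation adds at least $p$ within the copies, and saves at most $p-1$ on the last edge. So this is the distance across the gadget.

Join the gadgets for all $b$ in series. Build a second such chain, with last-edge lengths $p-1-v$. At $\xi=\xi_a$, the two chains have distances
$$B\vartheta\ell_a+V(a,y)\qquad\text{and}\qquad B\vartheta\ell_a+(p-1)B-V(a,y).\tag{9}$$
Each chain has $B\cdot2^{o(\nu)}$ edges.

**Step 4: Turning lengths into travel times.** Build the network of Sec. 4.1 with one lane for each $a$ and one block for each $y\in\mathbb F_p^\omega$. The two tests of a block are its two chains.

Let $Z$ be the total number of arcs. Let $M\ge p$ bound all edge lengths on $\mathcal I$ and the absolute values of their slopes. Set $g=64Z^2M^2$, and take the numbers $g\xi_a$, in increasing order, as lane times. An edge of block $i$ with length function $\ell_e$ receives
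$$F_e(t)=t+8\,\ell_e\big(\mathrm{proj}_{\mathcal I}((t-i\Pi)/g)\big),$$
where $\mathrm{proj}_{\mathcal I}$ is the nearest point of $\mathcal I$. This function has at most three pieces. It is FIFO and $(1+1/Z)$-Lipschitz, so $\Lambda=3$ is valid.

A truck that enters a test in lane $a$ spends at most $8ZM$ time in it. So the parameter stays within $8ZM/g$ of $\xi_a$. The travel time of every path through the test therefore differs from eight times its length at $\xi_a$ by at most $64Z^2M^2/g=1$.

Define the two thresholds as follows. Replace $V$ by $\hat V$ in (9), multiply by $8$, and subtract $4$. Both thresholds are at most $8ZM\le g-2$. If $\hat V(a,y)=V(a,y)$, lane $a$ fails both tests of block $y$. If $\hat V(a,y)\ne V(a,y)$, it passes one of them.

**Step 5: Verification.** The verifier runs the assumed algorithm on the network for each prime. It accepts if all its checks succeed and every returned route has fuel at least $R+S$.

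If the formula is unsatisfiable, the verifier can guess $\hat V=V$. Every lane then fails every test, and Lem. 4.1(ii) implies acceptance.

Suppose the formula is satisfiable, and the checks succeed. For some $a$ and some $y\in\mathcal H^\omega$, the number of satisfying completions lies in $[1,2^\nu]$. One of the $\nu+1$ primes does not divide it. For this prime, $V(a,\cdot)$ and $\hat V(a,\cdot)$ are distinct polynomials modulo $p$, both of degree at most $\psi$.

By the Schwartz–Zippel lemma, they agree on at most $S\psi/p\le S/(4\gamma)$ points. Lem. 4.1(i) then gives
$$\mathrm{OPT}\le R+\frac S{4\gamma}\le\frac S{2\gamma}.$$
The returned route has fuel at most $S/2$, so the verifier rejects.

**Step 6: Running time.** Each network has
$$N=O(RS)=2^{2x\nu+o(\nu)},\qquad m=S\big(B\cdot2^{o(\nu)}+O(R)\big)=2^{(1-x)\nu+o(\nu)},$$
where we used $x\le1/3$. Since $2x=\beta(1-x)$, padding with unreachable arcs ensures $N\le m^\beta$ and preserves the bound on $m$. All numbers have $2^{O(\sqrt\nu)}=m^{o(1)}$ bits, and $\log U=\mathrm{poly}(\nu)$.

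Finally, $(1-x)(1+\beta/2)=1$. The verifier therefore runs in time
$$2^{(1-x)\nu+o(\nu)}+2^{(1-\delta(1-x))\nu+o(\nu)}.$$
The saving in the exponent is a positive constant independent of $k$. This contradicts NSETH. ∎
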